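# Inertia makes the error of umbrella sampling grow with the number of windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Umbrella sampling divides a free energy calculation among $L$ restrained simulations. For diffusive dynamics, the error at fixed total simulation time is insensitive to $L$. Most applications, however, use dynamics with inertia. Here we determine the scaling for underdamped Langevin dynamics with harmonic restraints on one collective variable, in any dimension. For the eigenvector method (EMUS) and the equally weighted multistate Bennett acceptance ratio (MBAR), the smallest asymptotic standard deviation over all allocations of time is comparable to one plus the total variation of the gaps between windows. The variance therefore grows like $L^2$ on irregular grids. With equal time per window, it grows like $L$ even on a uniform grid. The cause is slow fluctuation of the energy stored in the restraints. We then give a correction to EMUS, computed from the velocity of the collective variable, that preserves consistency and keeps the variance bounded on all these grids.

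## I. Introduction

Free energy differences along a collective variable are often computed by umbrella sampling [1]. Each of $L$ independent simulations is restrained to a narrow window, and the data are combined by an estimator such as MBAR [2] or EMUS [3]. The user must decide how many windows to run and where to put them.

A textbook argument suggests that the variance at fixed cost falls like $1/L$. Virnau and Müller [4] pointed out that this argument omits the error of joining the windows. Thiede, Van Koten, Weare, and Dinner [3] showed that the variance scales like $L^0$, assuming diffusive motion within each window. Dinner *et al.* [5] proved the underlying single-window upper bound for reflected overdamped dynamics. Later work includes a central limit theorem for MBAR with correlated data [6] and nonasymptotic bounds for EMUS with independent samples [7]. None of these results determines the dependence on $L$ for dynamics with inertia.

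Yet molecular dynamics has inertia, including the alanine dipeptide calculations of [3], and a sufficiently narrow harmonic window is an underdamped oscillator. We ask whether the $L^0$ law survives. The answer depends on the placement of the windows. Let $\Delta_i$ be the gap between consecutive centers, in units of the window width. We prove that the asymptotic variances for optimal and for equal allocation of time satisfy

$$
\sigma^2_{\rm opt}\asymp\Big(1+\sum_i|\Delta_i-\Delta_{i-1}|\Big)^2,\qquad
\sigma^2_{\rm eq}\asymp L\Big(1+\sum_i|\Delta_i-\Delta_{i-1}|^2\Big). \tag{1}
$$

We also construct a consistent estimator that restores the $L^0$ law. The resulting orders of the variance are as follows.

| Gaps | Equal time | Optimal time | Corrected EMUS, equal time |
|---|---|---|---|
| Constant, or of bounded variation | $L$ | $1$ | $1$ |
| Alternating, or i.i.d. and nonconstant | $L^2$ | $L^2$ | $1$ |

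Several of our tools are established. Averaging over fast orbits is standard for weak friction and stiff restraints [8]. Our test function inequality is a case of the variational bounds on asymptotic variances [9]. Our resolvent estimate follows the $L^2$ approach to hypocoercivity [10]. We prove it directly, because the Hessian lower bound used in the explicit estimates there need not be uniform for a stiff nonlinear restraint. Control variates built from a simplified model of the dynamics are also known [11]. To our knowledge, the law (1), the rigidity property behind it, and the velocity correction are new.

Section II fixes the setting. Section III explains the mechanism, and Section IV defines the correction. Section V analyzes one window, and Section VI proves the main results, Theorems VI.3 and VI.4. Two technical lemmas are proved in the appendices.

## II. Background on Umbrella Sampling with Inertia

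### A. The Dynamics

We set $k_BT=1$. A configuration is $r=(q,y)\in\mathbb R\times\mathbb T^{d-1}$, where $q$ is the collective variable. The kinetic energy $|u|^2/2$ of a velocity $u$ is defined by a Riemannian mass metric, to which all gradients and inner products refer. A position-dependent metric accommodates nonlinear collective variables.

**Assumption II.1.** *The potential $V$ and the metric are smooth and periodic in $q$. The friction $\gamma>0$ is fixed.*

The period is arbitrary, and periodicity serves only to give uniform bounds.

**Assumption II.2.** *The windows have centers $0=q_1<\dots<q_L=1$ and a common width $h$. The gaps $\Delta_i=(q_{i+1}-q_i)/h$ lie in a fixed interval $[\Delta_-,\Delta_+]\subset(0,\infty)$.*

Thus $h\asymp1/L$. Window $i$ has potential $\Phi_i=V+(q-q_i)^2/2h^2$ and generator

$$
\mathcal L=A+\gamma S,\qquad S=\nabla_u^2-u\cdot\nabla_u,
$$

where $A$ generates the Hamiltonian flow of $\Phi_i+|u|^2/2$. For the Euclidean metric, this is the usual equation

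$$
dr=u\,dt,\qquad du=-\nabla\Phi_i\,dt-\gamma u\,dt+\sqrt{2\gamma}\,dB.
$$

The windows run independently from their Boltzmann distributions $\mu_i$, for times $\kappa_iT$ with $\sum_i\kappa_i=1$. From here on, $T$ is the total simulation time. Averages over $\mu_i$ are written $\langle\cdot\rangle_i$.

We always take $L$ sufficiently large. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on the system, on $\gamma$, on $\Delta_\pm$, and on the bounds for the weights $n_j$ below. They never depend on $L$, on the centers, or on $i$.

### B. The Estimators

Put $s=q/h$ and $s_i=q_i/h$, and let $\varphi$ be the standard normal density. If $W$ is the potential of mean force, then $\rho(s)=e^{-W(hs)}$ satisfies $\rho\asymp1$ and $|(\log\rho)'|\le Ch$. As in the model problem of [3], the target is

$$
\Delta G=-\log(Z_L/Z_1),\qquad Z_j=\int\varphi(s-s_j)\rho(s)\,ds.
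$$

For positive numbers $t_j$, define

$$
\psi_j=t_j\varphi(s-s_j),\quad \Psi=\sum_j\psi_j,\quad \psi_j^*=\psi_j/\Psi,\quad z_j=t_jZ_j,\quad F_{ij}=\langle\psi_j^*\rangle_i .
$$

The matrix

$$
K_{ij}=z_iF_{ij}=\int\psi_i^*\psi_j^*\,\Psi\rho\,ds
$$

is symmetric, so $zF=z$. Let $\bar F_{ij}$ be the time average of $\psi_j^*$ in window $i$.

EMUS sets $t_j=1$ and estimates $z$ by the stationary vector of $\bar F$. MBAR with weights $n_j$ solves $n\bar F=n$ for $t$ and estimates $Z_j$, up to a common factor, by $n_j/t_j$. For MBAR we evaluate the quantities above at the exact solution $t_j=n_j/Z_j$. We assume $n_j\asymp1$, and *equal weights* means $n_j=1$. In all cases $t_j\asymp z_j\asymp1$.

Let $v$ be the solution, unique up to a constant, of

$$
\sum_jK_{ij}(v_i-v_j)=\delta_{iL}-\delta_{i1}, \tag{2}
$$

and define

$$
f=\sum_jv_j\psi_j^*,\qquad \zeta_i(x)=z_i\big(f(s_i+x)-v_i\big). \tag{3}
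$$

For both estimators, the first-order error in $-\Delta G$ is

$$
\sum_{i,j}z_i(\bar F_{ij}-F_{ij})v_j=\sum_i\big(\bar\zeta_i-\langle\zeta_i\rangle_i\big).
$$

For EMUS, this follows by pairing $\delta z\,(I-F)=z\,\delta F$ with $v$. For MBAR, the derivative of $(nF)_j$ with respect to $\log t_k$ is $z_j\delta_{jk}-K_{jk}$, and we again pair the linearized equation with $v$.

By [3, 6], the estimators are asymptotically normal with the variance of this linearization, provided that $F$ is irreducible and the time averages obey a central limit theorem. Here $F>0$, and Lemma V.1 supplies the second condition. Writing $\chi_i^2$ for the asymptotic variance of the time average of $\zeta_i$, we have

$$
\sqrt T\,(\widehat{\Delta G}-\Delta G)\xrightarrow{\rm d}\mathbf N(0,\sigma^2),\qquad \sigma^2=\sum_i\chi_i^2/\kappa_i .
$$

Equal allocation and the optimal allocation $\kappa_i\propto\chi_i$ give

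$$
\sigma_{\rm eq}^2=L\sum_i\chi_i^2,\qquad \sigma_{\rm opt}=\sum_i\chi_i . \tag{4}
$$

## III. The Slow Variable in a Stiff Window

### A. Two Time Scales

In window $i$, define

$$
x=s-s_i,\qquad \omega=|\nabla q|,\qquad \nu=\nabla q/\omega,\qquad p=\nu\cdot u=\dot q/\omega .
$$

Under $\mu_i$, the variable $p$ is standard normal and independent of the position. For a function $g(x,p)$,

$$
Ag=\frac{\omega}{h}\mathcal Rg+\Lambda\,\partial_pg,\qquad Sg=\partial_p^2g-p\,\partial_pg, \tag{5}
$$

where $\mathcal R=p\,\partial_x-x\,\partial_p$ and $\Lambda=u^{\rm T}(\nabla\nu)u-\nu\cdot\nabla V$. Note that $|\Lambda|\le C(1+|u|^2)$.

Equation (5) suggests the following picture, which Sections V and VI make rigorous. The point $(x,p)$ rotates with a period of order $h$, while the energy $E=(x^2+p^2)/2$ changes on times of order one. Rotation averages out the odd part of $\zeta_i$. The even part averages to a function of $E$, which decorrelates no faster as the window narrows. A small error therefore requires the graph of the single function $f$ to be nearly point-symmetric about every center.

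### B. A Model Problem with Two Windows

Take $d=1$, $V=0$, unit mass, and two windows of arbitrary width $h$ with $s_1=0$ and $s_2=2$. Then $\zeta_1\varphi=\psi_1\psi_2/(K_{12}\Psi)$ is a probability density, proportional to $e^{-\xi^2/2}/\cosh\xi$ with $\xi=x-1$. By integration by parts, its variance $\tau^2$ satisfies $1=\mathbf E[\xi(\xi+\tanh\xi)]\le2\tau^2$. Hence $\operatorname{cov}(\zeta_1,E)=\tau^2/2\ge1/4$. Since $AE=0$ and $\|\nabla_uE\|=1$, inequality (8) below gives

$$
\chi_1^2\ge\frac1{8\gamma}\quad\text{for every }h.
$$

The trapezoid rule applied to the mean restraint forces uses $x$ in place of $\zeta_1$. Since $x=-\mathcal L(hp+\gamma h^2x)$, its contribution is $2\gamma h^2$. When the restraint frequency $1/h$ equals $20\gamma$, the variance of Bennett's estimator is thus at least $25$ times that of the trapezoid rule.

## IV. A Velocity Correction for EMUS

A quarter turn carries $x$ to $p$. Consequently $\zeta_i(x)$ and $\zeta_i(p)$ have the same average over every orbit. The equilibrium mean of $\zeta_i(p)$ is known, whatever the potential, so it can serve as a control variate. The procedure is:

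1. In each window, record $p=\dot q/|\nabla q|$ along with $q$.
2. With $t_j=1$, compute
$$
\hat F_{ij}=\bar F_{ij}-\frac1{\kappa_iT}\int_0^{\kappa_iT}\psi_j^*(s_i+p_t)\,dt+\int_{\mathbb R}\psi_j^*(s_i+p)\varphi(p)\,dp . \tag{6}
$$
3. Solve $\hat z\hat F=\hat z$ and return $-\log(\hat z_L/\hat z_1)$.

The matrix $\hat F$ is unbiased for $F$, and its rows sum to one. Short runs can give negative entries, but $\hat F\to F>0$ almost surely. The estimator is therefore eventually well defined, and it is consistent. The delta method gives (4) again, with $\zeta_i(x)$ replaced by $\zeta_i(x)-\zeta_i(p)$. We mark the corresponding variances with hats.

## V. Analysis of the Error in One Window

In this section we drop the window index. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\mu)$. The first lemma is proved in Appendix A.

**Lemma V.1 (Uniform variance bounds).** *For $\zeta\in L^2(\mu)$, the equation $-\mathcal Lg=\zeta-\langle\zeta\rangle$ has a solution in the domain of $\mathcal L$. The time average of $\zeta$ obeys a central limit theorem with variance $\chi(\zeta)^2$, where*

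$$
\chi(\zeta)=\sqrt{2\gamma}\,\|\nabla_ug\|\le C\|\zeta\| . \tag{7}
$$

*The domain contains all smooth $g$ with $g,\nabla_ug,\mathcal Lg\in L^2$. If $\theta$ is smooth and even in $u$, with $\theta,\nabla_u\theta,A\theta\in L^2$, then*

$$
\sqrt{2\gamma}\,|\operatorname{cov}(\zeta,\theta)|\le\chi(\zeta)\big(\gamma\|\nabla_u\theta\|+\|A\theta\|\big). \tag{8}
$$

In particular, $\chi$ is a seminorm that vanishes on constants.

For functions of $(x,p)$, let $\mathbf E_0$ and $\|\cdot\|_0$ denote the mean and $L^2$ norm under the standard Gaussian. Let $\Pi$ be the average over rotations, and let

$$
N=-\partial_x^2-\partial_p^2+x\,\partial_x+p\,\partial_p .
$$

Call a family of functions *tame* if $\|(1+N)^k\zeta\|_0$ is bounded over the family for each $k$. In the Hermite basis, differentiation and multiplication by $x$ or $p$ each cost a factor $(1+N)^{1/2}$, so they preserve tameness. So do $\Pi$ and $\mathcal R^{-1}(1-\Pi)$, which are contractions that commute with $N$.

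Under $\mu$, the density of $x$ is at most $C\varphi(x)$ and equals

$$
\varphi(x)\big(1+O(h(1+|x|))\big). \tag{9}
$$

The variable $|u|^2-p^2$ is chi-squared and independent of $(x,p)$. Hence a tame function times any power of $|u|$ is bounded in $L^2(\mu)$.

**Proposition V.2 (Orbit averaging).** *Let $\zeta(x,p)$ range over a tame family, and put $\zeta^\circ=\Pi\zeta-\mathbf E_0\zeta$. Then*

$$
c\|N^{-3/2}\zeta^\circ\|_0-Ch\le\chi(\zeta)\le C\|\zeta^\circ\|_0+Ch. \tag{10}
$$

*For the Euclidean metric,*

$$
\chi(\zeta)=2\gamma^{-1/2}\|N^{-1/2}\zeta^\circ\|_0+O(h). \tag{11}
$$

*Proof.* For the upper bound, set $g=h\omega^{-1}\mathcal R^{-1}(\zeta-\Pi\zeta)$. By (5), $\mathcal Lg=\zeta-\Pi\zeta+O(h)$ in $L^2(\mu)$, and $\|\nabla_ug\|=O(h)$. Thus (7) gives $\chi(\zeta-\Pi\zeta)\le Ch$. It also gives $\chi(\Pi\zeta)\le C\|\zeta^\circ\|_0$.

For the lower bound, put $\varepsilon=\|N^{-3/2}\zeta^\circ\|_0$ and $\theta=N^{-3}\zeta^\circ$. This function is rotation invariant, so it is even in $u$ and $\mathcal R\theta=0$. By (5),

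$$
\|\nabla_u\theta\|+\|A\theta\|\le C\|(1+p^2)\partial_p\theta\|_0\le C\|N^{3/2}\theta\|_0=C\varepsilon.
$$

By (9), $\operatorname{cov}(\zeta,\theta)=\varepsilon^2+O(h\varepsilon)$. Now (8) yields

$$
\chi(\zeta)\ge\frac{\sqrt\gamma}{1+\gamma}\,(c\varepsilon-Ch), \tag{12}
$$

with constants that are independent of $\gamma$.

For the Euclidean metric, $\omega=1$ and $\Lambda=-\partial_qV$. Set $g_0=(2/\gamma)N^{-1}\zeta^\circ$. A quarter turn exchanges the $x$ and $p$ parts of $N$, so $\Pi Sg_0=-Ng_0/2=-\zeta^\circ/\gamma$. We can therefore solve

$$
\mathcal Rg_1=-(\zeta-\mathbf E_0\zeta)-\gamma Sg_0
$$

with $g_1$ tame. Let $g=g_0+hg_1+h\,\partial_qV\,\partial_xg_0$. Because $\mathcal R\partial_xg_0=\partial_pg_0$, the two terms of order one in $\mathcal Lg$ that contain $\partial_qV$ cancel. What remains is $-\mathcal Lg=\zeta-\mathbf E_0\zeta+O(h)$. By (7) and (9),

$$
\chi(\zeta)=\sqrt{2\gamma}\,\|\partial_pg_0\|_0+O(h).
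$$

Rotation invariance gives $\|\partial_pg_0\|_0^2=\tfrac12\|N^{1/2}g_0\|_0^2$, which proves (11). ∎

Now let $\zeta=\sum_na_nH_n(x)$ depend on $x$ alone, where the $H_n$ are the orthonormal Hermite polynomials. The inner product of $H_n(x)$ with its rotation through an angle $\vartheta$ is $\cos^n\vartheta$. Hence $\Pi H_n=0$ for odd $n$, while

$$
\|\Pi H_{2m}\|_0^2=\beta_m:=4^{-m}\binom{2m}{m}\in\Big[\frac1{2m},1\Big].
$$

We measure the even part of $\zeta$ by the two seminorms

$$
|\zeta|_+^2=\sum_{m\ge1}a_{2m}^2,\qquad |\zeta|_-^2=\sum_{m\ge1}m^{-4}a_{2m}^2 .
$$

Since $N\Pi H_n=n\Pi H_n$, the bounds (10) imply

$$
c|\zeta|_--Ch\le\chi(\zeta)\le C|\zeta|_++Ch. \tag{13}
$$

## VI. Analysis of the Error in the Limit of Many Windows

### A. Symmetry and the Spacing of the Windows

It remains to relate the even parts of the $\zeta_i$ to the grid. Define

$$
\eta_1=\eta_L=1,\qquad \eta_i=|\Delta_i-\Delta_{i-1}|\quad(1<i<L).
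$$

Let $\zeta_i^0$ be the function (3) computed with $\rho\equiv1$ and $t_j\equiv1$. It depends only on the gaps. The next lemma is proved in Appendix B.

**Lemma VI.1 (Locality).**

*(a) If $s_m$ is a center nearest to $s$, then $\psi_j^*(s)\le Ce^{-2|j-m|}$. For all $i$ and $j$,*

$$
|v_{j+1}-v_j|\le C,\qquad \sum_le^{-|l-i|}|v_{l+1}-v_l|\ge c. \tag{14}
$$

*The functions $\zeta_i$ form a tame family, and $|\zeta_i(x)|\le C(1+|x|)$.*

*(b) There is $\alpha>0$ such that, for EMUS and for MBAR with equal weights,*

$$
\|\zeta_i-\zeta_i^0\|_0\le Ch,\qquad |\zeta_i^0|_+\le CD_i,\qquad D_i:=\sum_me^{-\alpha|m-i|/2}\eta_m .
$$

Part (b) says that a locally uniform grid makes $\zeta_i$ nearly odd. We now prove a converse that is linear in $\eta$. The proof uses the small periodic ripple that a discrete grid leaves in $f$.

**Lemma VI.2 (Rigidity).** *There are $R$ and $C$ such that, for all large $L$ and all $k$,*

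$$
\eta_k\le C\max_{|j-k|\le R}|\zeta_j|_- .
$$

*Proof.* Let $\theta\in C_c^\infty(\mathbb R)$ be even with integral zero, and put $G=f*\theta$. Then

$$
G(s_j+x)+G(s_j-x)=z_j^{-1}\int\zeta_j(\xi)\,[\theta(\xi-x)+\theta(\xi+x)]\,d\xi .
$$

The bracket divided by $\varphi(\xi)$ is even, has Gaussian mean zero, and has $\|N^2\cdot\|_0$ bounded for bounded $x$. Cauchy–Schwarz in the Hermite basis gives, locally uniformly in $x$,

$$
|G(s_j+x)+G(s_j-x)|\le C_\theta|\zeta_j|_- . \tag{15}
$$

Suppose that the lemma fails. Then for each $n$ there are a grid with $L\ge n$, admissible weights, and an index $k$ such that

$$
\max_{|j-k|\le n}|\zeta_j|_-<\eta_k/n. \tag{16}
$$

Relabel and translate so that $k=0$ and $s_0=v_0=0$. Along a subsequence, the index sets converge to a set $I$ that is either $\mathbb Z$ or a half-line, and each $s_j$, $t_j$, and $v_j$ converges. By Lemma VI.1(a), $f$ converges locally uniformly to the function (3) built from the limits. By (14), the limit of $v$ is not constant.

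In Steps 1 and 2, all symbols denote these limits. We use the fact that convolution with $\varphi$ is injective on tempered distributions.

*Step 1: the limiting grid has no end.* The $\eta_k$ are bounded. Applying (15) at $x=0$, with (16) and arbitrary $\theta$, shows that

$$
f(s_j+x)+f(s_j-x)=2f(s_j)\qquad(j\in I,\ x\in\mathbb R). \tag{17}
$$

Composing two reflections gives $f(s+2\Delta_j)=f(s)+2(f(s_{j+1})-f(s_j))$. Hence $f$ is the sum of a linear function $\lambda s$ and a periodic function, and

$$
f(s_{j+1})-f(s_j)=\lambda\Delta_j \tag{18}
$$

for all $j$.

If $I$ had an endpoint $m$, then $f$ would tend to $v_m$ as $s$ goes to infinity on that side. This forces $f$ to be constant. Then $\sum_j(v_j-f)t_j\varphi(s-s_j)=0$, so $v$ is constant, a contradiction. Thus $I=\mathbb Z$.

*Step 2: the limiting grid is uniform.* At interior indices, (2) says that $v_j=\langle f\rangle_j$. By (9), this becomes $v_j=\int f(s_j+x)\varphi(x)\,dx$ in the limit. So $v_j=f(s_j)$ by (17), and $v_j=\lambda s_j$ by (18). In particular $\lambda\ne0$, and

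$$
f=\lambda\sum_js_j\psi_j^*=\lambda\big(s+(\log\Psi)'\big). \tag{19}
$$

Since $f(s_j+x)-\lambda s_j$ is odd in $x$, the function $\Psi$ is even about every $s_j$. The measure $\sum_lt_l\delta_{s_l}$ is therefore symmetric about every $s_j$, and all the gaps have a common value $\Delta$.

It follows that $\Psi$ has period $2\Delta$. It is not constant, because it is the Gaussian smoothing of an atomic measure. By (19), $f'''\not\equiv0$. Taking for $\theta$ the second derivative of a sufficiently narrow even bump, we find a point $s_*$ with $(f*\theta)'(s_*+2\Delta)\ne0$.

*Step 3: the ripple detects unequal gaps.* Return to the $n$th grid, and write $G_n=f_n*\theta$ with this $\theta$. For large $n$ the index $0$ is interior, so $\eta_0=|\Delta_0-\Delta_{-1}|$. This number is positive by (16). Applying (15) about two adjacent centers gives

$$
G_n(s_*+2\Delta_j)=G_n(s_*)+O(\eta_0/n)\qquad(j=-1,0).
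$$

Subtract these two equations and divide by $2(\Delta_0-\Delta_{-1})$. By the mean value theorem, $G_n'=O(1/n)$ at a point between $s_*+2\Delta_{-1}$ and $s_*+2\Delta_0$. Both gaps tend to $\Delta$, and $G_n'$ converges locally uniformly. Hence $(f*\theta)'(s_*+2\Delta)=0$, a contradiction. ∎

### B. The Scaling Law

**Theorem VI.3 (Scaling with inertia).** *Let Assumptions II.1 and II.2 hold. For EMUS and for MBAR with equal weights, and for all sufficiently large $L$,*

$$
\sigma_{\rm opt}\asymp\sum_{i=1}^L\eta_i,\qquad \sigma_{\rm eq}^2\asymp L\sum_{i=1}^L\eta_i^2 .
$$

*The lower bounds hold for MBAR with any weights $n_j\asymp1$.*

*If the metric is Euclidean, then for EMUS and for MBAR with equal weights,*

$$
\chi_i=\bigg(\frac2\gamma\sum_{m\ge1}\frac{\beta_m}{m}\,a_{i,2m}^2\bigg)^{1/2}+O(1/L), \tag{20}
$$

*where the $a_{i,n}$ are the Hermite coefficients of $\zeta_i^0$.*

*Proof.* Combining (13) with Lemmas VI.1 and VI.2 gives

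$$
\chi_i\le C(D_i+h),\qquad \eta_k\le C\max_{|j-k|\le R}\chi_j+Ch .
$$

Only the first inequality requires equal weights. Let $\|\cdot\|_\ell$ be the $\ell^1$ or the $\ell^2$ norm. We have $\|D\|_\ell\le C\|\eta\|_\ell$ by Young's inequality. Since $hL\le C$ and $\|\eta\|_\ell\ge1$, the first inequality gives $\|\chi\|_\ell\le C\|\eta\|_\ell$.

The second gives $\|\eta\|_\ell\le C\|\chi\|_\ell+C$. Taken at $k=1$ with $h$ small, it also gives $\|\chi\|_\ell\ge c$, which absorbs the additive constant. Thus $\|\chi\|_\ell\asymp\|\eta\|_\ell$, and (4) yields the first claim.

Formula (20) follows from (11) and $\|\zeta_i-\zeta_i^0\|_0\le Ch$. ∎

The leading term in (20) involves neither $V$ nor $d$. On an irregular grid, the window importances of [3] are thus determined to leading order by the grid alone. On a uniform grid, $D_i$ decays exponentially away from the ends. The factor $L$ in $\sigma^2_{\rm eq}$ then comes from the windows near the ends, and the optimal allocation gives them a fixed fraction of the total time.

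### C. The Error of the Corrected Estimator

**Theorem VI.4 (Scaling with the velocity correction).** *Let Assumptions II.1 and II.2 hold. For all sufficiently large $L$ and every placement of the windows, the estimator (6) satisfies*

$$
c\le\hat\sigma^2_{\rm opt}\le\hat\sigma_{\rm eq}^2\le C .
$$

*Proof.* The functions $\zeta_i(x)-\zeta_i(p)$ are tame and are annihilated by $\Pi$. By (10), $\hat\chi_i\le Ch$. Therefore $\hat\sigma_{\rm eq}^2\le CL^2h^2\le C$.

For the lower bound, the identity $f\Psi=\sum_jv_j\psi_j$ and (2) give

$$
\sum_i\operatorname{cov}_i(\zeta_i,q)=\sum_iz_i\big(v_i-\langle f\rangle_i\big)\langle q\rangle_i=\langle q\rangle_L-\langle q\rangle_1=1+O(h).
$$

Subtracting $\zeta_i(p)$ does not change these covariances. Apply (8) with $\theta=q$, for which $\nabla_u\theta=0$ and $\|A\theta\|\le\max\omega$. Summing over the windows, we obtain

$$
\min(\sigma_{\rm opt},\hat\sigma_{\rm opt})\ge\frac{\sqrt{2\gamma}}{\max\omega}\,(1-Ch). \tag{21}
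$$

This completes the proof. ∎

### D. Comparison with Other Approaches

*Overdamped dynamics.* The growth in Theorem VI.3 is due entirely to inertia. For the generator $\mathcal L=\nabla^2-\nabla\Phi_i\cdot\nabla$, the function $g=h^2\omega^{-2}N^{-1}(\zeta_i-\mathbf E_0\zeta_i)$ satisfies $-\mathcal Lg=\zeta_i-\mathbf E_0\zeta_i+O(h)$ and $\|\nabla g\|=O(h)$. The windows obey a uniform Poincaré inequality, by comparison with the product measure in Appendix A. Hence $\chi_i\le Ch$ on every grid.

*Larger friction.* Raising $\gamma$ with $L$ does not restore bounded variance. For $\gamma\ge1$, using (12) in the proof of Theorem VI.3 gives $\sigma_{\rm opt}\ge c\gamma^{-1/2}\sum_i\eta_i$, with $c$ independent of $\gamma$. Multiplying by (21) gives $\sigma_{\rm opt}^2\ge c\sum_i\eta_i$. On an alternating grid the variance is therefore at least $cL$ for every $\gamma\ge1$.

*Mean forces.* Zhu and Hummer [12] integrate the mean restraint force and use its fluctuations to estimate the error of histogram methods. Each window then contributes a bounded multiple of $x$, so (13) shows that their estimator has bounded variance. It carries a quadrature bias at finite $L$, which (6) does not. Theorem VI.3 shows that error bars based on mean forces can understate the error of MBAR by an unbounded factor.

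## VII. Conclusions

With inertia, narrowing a window speeds up the phase of the restrained oscillation but leaves its energy slow. EMUS and MBAR are insensitive to that energy only where the grid is locally uniform, and their optimal error is comparable to one plus the total variation of the gaps. Evaluating the same bias functions on the velocity cancels the slow contribution and gives a consistent estimator with bounded variance.

These results take $T\to\infty$ before $L\to\infty$, and they measure cost by simulated time. The shorter time steps needed for stiffer restraints would affect all the estimators equally. The constants in Lemma VI.2 come from compactness, so the theorems do not locate the crossover from diffusive behavior in a given molecule. Unequal spring constants and grids in several collective variables remain to be treated.

## Appendix A: Uniform Variance Bounds

We prove Lemma V.1. Let $\theta_n=\theta_0(H/n)$, where $H=\Phi+|u|^2/2$ and $\theta_0$ is a compactly supported cutoff equal to one near zero. Then $A\theta_n=0$, $\nabla_u\theta_n\to0$ uniformly, and $S\theta_n\to0$ boundedly. Multiplying by $\theta_n$ proves the statement about the domain.

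The same cutoffs show that $C_c^\infty$ is a core, by the standard argument [13]. A function $g\in L^2$ orthogonal to $(1-\mathcal L)C_c^\infty$ is smooth by hypoellipticity. Testing against $\theta_n^2g$ gives $\|\theta_ng\|^2\le\gamma\|g\nabla_u\theta_n\|^2\to0$, so $g=0$.

Now let $g$ have mean zero and differ from a $C_c^\infty$ function by a constant. Let $\bar g(r)$ be its average over velocities. The Gaussian Poincaré inequality gives

$$
\|g-\bar g\|^2\le\|\nabla_ug\|^2=\gamma^{-1}(-\mathcal Lg,g). \tag{A1}
$$

The position marginal of $\mu$ is $m\pi^0$, where $\pi^0$ is the product of $\mathbf N(q_i,h^2)$ and the uniform distribution of $y$. The functions $m$, $1/m$, and $\nabla m$ are uniformly bounded. Solve

$$
\big(\partial_q^2-h^{-2}(q-q_i)\partial_q+\partial_y^2\big)\Theta=m\bar g .
$$

This operator has a spectral gap in $L^2(\pi^0)$ that is uniform for $h\le1$, and $\pi^0$ is log-concave. The gap and Bochner's identity bound the first and second coordinate derivatives of $\Theta$ in $L^2$ by $C\|\bar g\|$. The vector field with components $b^a=m^{-1}\partial_a\Theta$ thus satisfies

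$$
\operatorname{div}b-b\cdot\nabla\Phi=\bar g,\qquad \|b\|+\|\nabla b\|\le C\|\bar g\|.
$$

For $\theta=b\cdot u$, we have $S\theta=-\theta$ and $A\theta=\bar g+Q$, where $Q=u^{\rm T}(\nabla b)u-\operatorname{div}b$. Both $Q$ and $\theta$ have velocity average zero and norm at most $C\|\bar g\|$. Hence

$$
(-\mathcal Lg,\theta)=\|\bar g\|^2+(g-\bar g,\,Q+\gamma\theta),
$$

and so $\|\bar g\|\le C(\|\mathcal Lg\|+\|g-\bar g\|)$. Together with (A1), this gives $\|g\|\le C\|\mathcal Lg\|$.

The adjoint of $\mathcal L$ is obtained by reversing velocities and obeys the same bound. Therefore $\mathcal L$ is invertible on functions of mean zero, with a uniformly bounded inverse, and the process is ergodic. For a stationary ergodic Markov process, the time average of $-\mathcal Lg$ obeys a central limit theorem with variance $2(-\mathcal Lg,g)$ [14, Theorem 2.1]. This proves (7).

Finally, if $\theta$ is even in $u$, then $A\theta$ is odd and has velocity average zero. For $g$ in the core,

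$$
(-\mathcal Lg,\theta)=\gamma(\nabla_ug,\nabla_u\theta)+(g-\bar g,A\theta).
$$

Cauchy–Schwarz, (A1), and passage to the closure give (8). ∎

## Appendix B: Locality of the Eigenvector Problem

We prove Lemma VI.1.

*Part (a).* Let $I_m$ be the set of points whose nearest center is $s_m$. For $s\in I_m$ and $n=|j-m|$,

$$
(s-s_j)^2-(s-s_m)^2\ge\Delta_-^2\,n(n-1).
$$

Hence $\psi_j\le Ce^{-2|j-m|}\psi_m$ on $I_m$, and

$$
\psi_j^*\le Ce^{-2|j-m|}\ \text{ on }I_m,\qquad \int_{I_m}(1+|s-s_m|)\Psi\,ds\le C. \tag{B1}
$$

It follows that $K_{jk}\le Ce^{-|j-k|}$. Also $K_{j,j+1}\ge c$, because $\Psi\le C$.

Put $w_l=v_{l+1}-v_l$. Summing (2) over $i\le l$ gives

$$
(Mw)_l=\sum_{j\le l<k}K_{jk}(v_k-v_j)=1,\qquad M_{lm}=\sum_{j\le\min(l,m)}\ \sum_{k>\max(l,m)}K_{jk}. \tag{B2}
$$

The matrix $M$ is symmetric, with $M_{lm}\le Ce^{-|l-m|}$ and

$$
w^{\rm T}Mw=\sum_{j<k}K_{jk}(v_k-v_j)^2\ge c|w|^2 .
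$$

We now use the argument of Combes and Thomas [15]. By Schur's test, the matrix $e^{\lambda(l-m)}M_{lm}$ differs from $M$ by $O(|\lambda|)$ in operator norm. It therefore has a bounded inverse for small $|\lambda|$. Thus, for some $\alpha\in(0,1/4]$,

$$
|(M^{-1})_{lm}|\le Ce^{-2\alpha|l-m|}. \tag{B3}
$$

Both bounds in (14) follow from $Mw=\mathbf 1$ and the decay of $M^{-1}$ and $M$.

The bound on $|\zeta_i|$ follows from (B1) and (14). Moreover, $\partial_s\psi_j^*=(s_j-\sum_ks_k\psi_k^*)\psi_j^*$. Every derivative of $f$ on $I_m$ is therefore a polynomial in the joint moments of $v_j-v_m$ and $s_j-s_m$ under the probabilities $\psi_j^*$. These moments are bounded by (B1), so the $\zeta_i$ are tame.

*Part (b).* The cases $i=1$ and $i=L$ of the second bound are immediate, since then $D_i\ge1$. Fix $i$ and normalize $v_i=0$. We first prove a perturbation estimate.

Let the centers, the $t_j$, and $\rho$ depend on a parameter, with $s_i$ fixed, the gaps in $[\Delta_-,\Delta_+]$, and $t_j\asymp\rho\asymp1$. Denote differentiation in the parameter by a dot. Suppose that, for all $j$ and $s$,

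$$
|\dot\psi_j/\psi_j|+|\dot\rho/\rho|\le\varepsilon\,e^{\alpha|j-i|}(1+|s-s_j|)=:E_j(s). \tag{B4}
$$

We claim that $\|\dot\zeta_i\|_0\le C\varepsilon$.

On $I_m$, (B1) gives $|\dot\Psi/\Psi|\le CE_m$ and $|\dot\psi_j^*|\le CE_me^{-|j-m|}$. Integrating over each $I_m$ yields

$$
|\dot K_{jk}|\le C\varepsilon\sum_me^{\alpha|m-i|-|j-m|-|k-m|}\le C\varepsilon\,e^{\alpha|j-i|-|j-k|/2}. \tag{B5}
$$

By (B2) and (14), $|(\dot Mw)_l|\le C\varepsilon e^{\alpha|l-i|}$. Since $\dot w=-M^{-1}\dot Mw$, the bound (B3) gives $|\dot v_j|\le C\varepsilon e^{\alpha|j-i|}$. Also $|\dot z_i|=|\sum_k\dot K_{ik}|\le C\varepsilon$. If $s_i+x\in I_m$, then $|m-i|\le2|x|/\Delta_-$. Differentiating (3) therefore gives $|\dot\zeta_i(x)|\le C\varepsilon e^{C|x|}$, which proves the claim.

We now compare $\zeta_i$ with an odd function in three steps.

*Step 1: flatten the potential.* Interpolate $\log\rho$ and $\log t_j$ linearly to the constants $\log\rho(s_i)$ and $\log t_i$. For EMUS and for equal weights, $|\log(t_{j+1}/t_j)|\le Ch$, so (B4) holds with $\varepsilon=Ch$. Multiplying $\rho$, or all the $t_j$, by a constant leaves $\zeta_i$ unchanged. Hence $\|\zeta_i-\zeta_i^0\|_0\le Ch$.

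*Step 2: make the gaps equal.* Let $1<i<L$, $\rho\equiv1$, and $t_j\equiv1$. Move each $s_j$ linearly to $s_i+(j-i)\Delta_i$. The displacement is at most

$$
|j-i|\sum_{|m-i|\le|j-i|}\eta_m\le CD_ie^{\alpha|j-i|}.
$$

So (B4) holds with $\varepsilon=CD_i$, and $\zeta_i^0$ changes by at most $CD_i$.

*Step 3: remove the ends.* Extend the uniform grid to all $j\in\mathbb Z$, and mark the extended quantities with tildes. The entry $\tilde K_{jk}$ depends only on $|j-k|$. Hence $\tilde v_j=(j-i)/\sum_{n\ge1}n^2\tilde K_{0n}$ solves the extended equations (B2), and $\tilde f(s_i+x)$ is odd in $x$.

Let $d_m=\min(m-1,L-m)$ and $\varepsilon=e^{-\alpha d_i}\le D_i$. Put $\tau=\sum_{j\notin[1,L]}\tilde\psi_j^*$. On $I_m$,

$$
\tau\le Ce^{-d_m}\le C\varepsilon e^{\alpha|m-i|}.
$$

For $j,k\in[1,L]$ we have $\tilde\psi_j^*=(1-\tau)\psi_j^*$, so $K_{jk}-\tilde K_{jk}=\int\tau\psi_j^*\psi_k^*\Psi\,ds$ obeys the bound (B5). A pair $j\le l<k$ with an index outside $[1,L]$ has $k-j>d_l$. Such pairs contribute at most $Ce^{-d_l/2}$ to the extended equation (B2).

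Thus $\tilde v$ satisfies the finite equations (B2) with a residual of at most $C\varepsilon e^{\alpha|l-i|}$. By (B3), $|v_j-\tilde v_j|\le C\varepsilon e^{\alpha|j-i|}$. Finally,

$$
f-\tilde f=\sum_{j=1}^L(v_j-\tilde v_j+\tau\tilde v_j)\psi_j^*-\sum_{j\notin[1,L]}\tilde v_j\tilde\psi_j^* .
$$

By (B1), both sums are at most $C\varepsilon e^{C|x|}$ in absolute value at $s_i+x$. Steps 2 and 3 therefore place $\zeta_i^0$ within $CD_i$ of an odd function in $\|\cdot\|_0$, so $|\zeta_i^0|_+\le CD_i$. ∎
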